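# A Short Proof of the Cascade Theorem for Observational Learning in Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents choose one after another between two alternatives, each relying on a noisy private signal and on the choices of its earlier neighbors in the random graph $G_{n,p}$. Lorenz, Marciniszyn, and Steger proved that, with high probability, almost all agents choose correctly if $n^{-1}\ll p\ll 1$, whereas false cascades have probability bounded away from zero if $p>0$ is constant.

We give a short, self-contained proof of both statements. For the first, a single induction, which compares the agents with independent coin tosses, replaces the division of the process into phases and blocks. The only limit theorem needed is the strong law of large numbers. The second follows from Jensen's inequality, in the stronger form that *all* agents err with probability at least $(1-\alpha)^{2/p}$, where $\alpha$ is the accuracy of the signals.

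## 1 Introduction

An agent who sees what others have chosen may do well to imitate them. Banerjee [1] and Bikhchandani, Hirshleifer, and Welch [2] showed that imitation can nevertheless harm the population. When every action is visible, a few early mistakes can start an *informational cascade*, in which all later agents repeat the mistake.

Lorenz, Marciniszyn, and Steger [3] found that limited visibility removes this danger. In their model, an agent sees each predecessor with probability $p$. False cascades persist for constant $p$, but almost everybody decides correctly if $p\to0$ and $pn\to\infty$.

Most of the work in [3] goes into controlling the dependence between decisions. The agents are split into three phases, the later phases are cut into blocks, and the edges inside the blocks are counted so that Chernoff bounds can be applied. In this paper we show that none of these steps is needed. The process can be coupled with independent coin tosses so that, with high probability, every agent who wins its toss decides correctly.

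### 1.1 Model of Sequential Observational Learning in Networks

We work in the model of [3]. Agents $v_1,\dots,v_n$ choose, in this order, between $a$ and $b$. A uniformly random alternative $\theta\in\{a,b\}$, hidden from the agents, is *correct*, and the other one is *false*. By symmetry, we may condition on $\theta$ throughout.

Agent $v_i$ receives a signal $s(v_i)\in\{a,b\}$. The signals are independent, and each equals $\theta$ with a fixed probability $1/2<\alpha<1$. The agent also sees the choices of a set $\Gamma_i\subseteq\{v_1,\dots,v_{i-1}\}$ of *acquaintances*. These are its earlier neighbors in a random graph $G_{n,p}$, whose edges are present with probability $p=p(n)$, independently of each other and of the signals.

### 1.2 Main Result

The agents act as follows.

**Definition 1 (Decision rule).** *If one alternative leads by at least two among the choices made in $\Gamma_i$, then the choice $\mathrm{ch}(v_i)$ is that alternative. Otherwise $\mathrm{ch}(v_i)=s(v_i)$.*

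Let $c_j$ be the number of correct choices among $v_1,\dots,v_j$, with $c_0=0$. We write $x_n\ll y_n$ for $x_n/y_n\to0$.

**Theorem 1 (cf. [3, Theorem 1]).** *Fix $1/2<\alpha<1$, and let all agents follow Definition 1.*

*(i) If $n^{-1}\ll p\ll1$, then there is a sequence $\eta_n\to0$ such that*
$$\lim_{n\to\infty}\mathbb P\left[c_n\ge(1-\eta_n)n\right]=1 .$$

*(ii) If $0<p\le1$ is constant, then*
$$\lim_{n\to\infty}\mathbb P\left[c_n=0\right]\ge(1-\alpha)^{2/p}>0 .$$

Part (i) is the statement of [3] with the $o(1)$ term named. Part (ii) is stronger than the original, which has $c_n=o(n)$ in place of $c_n=0$ and an unspecified constant. The printed statement in [3] also admits $p=0$. That value must be excluded, because all agents then follow their signals and $c_n/n\to\alpha$.

To prove (i), we first look at a single decision. Condition on the first $j$ choices, and suppose that $c$ of them are correct and $w=j-c$ are false. The acquaintances and the signal of $v_{j+1}$ are independent of these choices. Hence $v_{j+1}$ sees $X\sim\mathrm{Bin}(c,p)$ correct and $Y\sim\mathrm{Bin}(w,p)$ false choices, where $X$, $Y$, and the signal are independent. With $\Delta=X-Y$, the agent decides correctly with probability
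$$f(c,w)=\mathbb P[\Delta\ge2]+\alpha\,\mathbb P\big[|\Delta|\le1\big] . \tag{1}$$

Define $\beta\in(0,1)$ by
$$\left(\frac{\beta}{1-\beta}\right)^2=\frac{\alpha}{1-\alpha} , \tag{2}$$
so that $1/2<\beta<\alpha$. Informally, two agreeing votes of accuracy $\beta$ are worth one signal.

**Lemma 1.** *Let $c,w\ge0$ be integers, $j=c+w$, and $\delta=(2\beta-1)^2/2$.*

*(a) We always have $f(c,w)\ge\alpha-pj$.*

*(b) If $c\ge\beta j$, then $f(c,w)\ge\alpha$.*

*(c) If $c\ge\beta j$, then $f(c,w)\ge1-2\mathrm e^{-\delta pj}$.*

By (a), the early agents create a bias towards $\theta$. By (b), the bias sustains itself. By (c), errors die out as long as it lasts.

### 1.3 Related Results

The only earlier proof of the whole theorem that we know is the one in [3]. Parts (b) and (c) of Lemma 1 are versions of its Lemmas 8 and 2. We prove both from scratch, and the exchange argument that we use for (b) is due to [3].

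Wan, Xia, Li, and Moscibroda [4] show that majority decisions produce $\Theta(\log n)$ errors in expectation for a suitable $p=\Theta(1/\log n)$. They use similar estimates for a single decision and sum the error probabilities of the agents, as we do. Our constants $\beta$ and $(\alpha+\beta)/2$ also appear in their Lemma 4.6. They maintain the bias by a union bound over segments of $\Theta(\log n)$ agents, and treat the later agents separately.

Mohan and Prałat [5] prove an analogous dichotomy for asynchronous majority dynamics, in which agents may revise their opinions. Their analysis has several phases and uses stochastic domination by independent variables. Realizing such a domination through common uniform variables is a standard device, familiar for instance from generalized urn processes such as those of Hill, Lane, and Sudderth [6]. Our contribution to (i) is the observation that one such comparison covers the entire process and the entire range of $p$. It replaces Lemmas 3, 4, 6, and 9 of [3] and the segment argument of [4].

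Lu, Chong, Lu, and Gao [7, Proposition 4] also show that learning fails for constant $p$. In the proof of their Proposition 6, they note that everybody errs if all agents with at most one acquaintance do. Our proof of (ii) combines this observation with Jensen's inequality. A false-cascade probability of the form $(1-\alpha)^{\Theta(1/p)}$ already appears in the proof of Theorem 4.2 in [4].

### 1.4 Organization of the Paper

Section 2.1 deduces Theorem 1(i) from Lemma 1 and one further lemma, and Sect. 2.2 proves both lemmas. Theorem 1(ii) is proved in Sect. 3. The appendix, which the proofs do not need, records the rates that the argument gives.

## 2 Proof of Theorem 1(i)

Put $\varepsilon=(\alpha-\beta)/2$. The constants $\beta$, $\delta$, $\varepsilon$, and those implicit in $\mathcal O(\cdot)$ depend only on $\alpha$.

### 2.1 Outline of the Proof

The key fact is that, for small $p$, the fraction of correct choices is unlikely ever to be below $\beta$ after the first $\varepsilon/p$ decisions.

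**Lemma 2.** *There is a function $\tau$, depending only on $\alpha$, such that $\tau(p)\to0$ as $p\to0$ and, for all $n$ and all $0<p\le1$,*
$$\mathbb P\left[c_j<\beta j\ \text{ for some }\ \varepsilon/p\le j\le n\right]\le\tau(p) .$$

The theorem now follows by counting the expected number of errors.

*Proof (of Theorem 1(i)).* For $\varepsilon/p\le j<n$, Lemmas 1(c) and 2 give
$$\mathbb P[\mathrm{ch}(v_{j+1})\ne\theta]\le\mathbb P[c_j<\beta j]+2\mathrm e^{-\delta pj}\le\tau(p)+2\mathrm e^{-\delta pj} .$$
Counting the first $\lceil\varepsilon/p\rceil$ choices as errors, we obtain
$$\mathbb E[n-c_n]\le\lceil\varepsilon/p\rceil+n\tau(p)+2\sum_{j\ge0}\mathrm e^{-\delta pj}=n\tau(p)+\mathcal O(1/p) . \tag{3}$$
Since $p\to0$ and $pn\to\infty$, the sequence $\eta_n=(\mathbb E[n-c_n]/n)^{1/2}$ tends to $0$. By Markov's inequality, $\mathbb P[n-c_n>\eta_nn]\le\eta_n$. □

### 2.2 Proofs of Auxiliary Lemmas

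*Proof (of Lemma 1).* (a) By (1), we have $f(c,w)\ge\alpha\,\mathbb P[X=Y=0]=\alpha(1-p)^j\ge\alpha-pj$.

(b) By (1),
$$f(c,w)-\alpha=(1-\alpha)\,\mathbb P[\Delta\ge2]-\alpha\,\mathbb P[\Delta\le-2] .$$
It therefore suffices to show that, for all integers $y\ge0$ and $x\ge y+2$,
$$(1-\alpha)\,\mathbb P[X=x,\,Y=y]\ge\alpha\,\mathbb P[X=y,\,Y=x] .$$
If $x>w$, the right-hand side is zero. Otherwise $x\le w\le c$. Both probabilities then carry the factor $p^{x+y}(1-p)^{j-x-y}$, and the ratio of their coefficients is
$$\frac{\binom cx\binom wy}{\binom cy\binom wx}=\prod_{i=y}^{x-1}\frac{c-i}{w-i}\ge\left(\frac cw\right)^2\ge\left(\frac\beta{1-\beta}\right)^2=\frac{\alpha}{1-\alpha} .$$

(c) Let $z=2\beta\in(1,2)$. An error requires $\Delta\le1$, so Markov's inequality and $1+t\le\mathrm e^t$ yield
$$1-f(c,w)\le\mathbb E\big[z^{1-\Delta}\big]=z\,(1-p+p/z)^c(1-p+pz)^w\le2\,\mathrm e^{p(z-1)(w-c/z)} .$$
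Since $w\le(1-\beta)j$ and $c/z\ge j/2$, the exponent is at most $p(2\beta-1)(1/2-\beta)j=-\delta pj$. □

*Proof (of Lemma 2).* Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. By (1), we obtain a sequence of choices with the right joint distribution by declaring, for $j=0,1,\dots,n-1$ in turn,
$$\mathrm{ch}(v_{j+1})=\theta\quad\Longleftrightarrow\quad U_{j+1}\le f(c_j,\,j-c_j) .$$

Call an index $i$ *lucky* if $U_i\le\alpha-\varepsilon$, and let $S_j$ be the number of lucky indices up to $j$. Let $\mathcal E$ be the event that $S_j\ge\beta j$ for all integers $j\ge\varepsilon/p$, and put $\tau(p)=1-\mathbb P[\mathcal E]$. The sequence $(S_j)$ depends on neither $n$ nor $p$. By the strong law of large numbers, $S_j/j\to\alpha-\varepsilon>\beta$ almost surely. Thus almost surely only finitely many $j$ satisfy $S_j<\beta j$, and so $\tau(p)\to0$ as $p\to0$.

We claim that *on $\mathcal E$, every agent with a lucky index decides correctly.* Suppose that this holds for the first $j$ agents, so that $c_j\ge S_j$.

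- If $j<\varepsilon/p$, then $f(c_j,j-c_j)\ge\alpha-\varepsilon$ by Lemma 1(a).
- If $j\ge\varepsilon/p$, then $c_j\ge S_j\ge\beta j$, so $f(c_j,j-c_j)\ge\alpha$ by Lemma 1(b).

In both cases $v_{j+1}$ decides correctly if $j+1$ is lucky, and the claim follows by induction. Hence on $\mathcal E$ we have $c_j\ge S_j\ge\beta j$ for all $\varepsilon/p\le j\le n$. □

## 3 Proof of Theorem 1(ii)

Let $L=\{v_i:|\Gamma_i|\le1\}$. If all agents in $L$ receive false signals, then by induction everybody errs: an agent in $L$ follows its signal, and any other agent sees at least two choices, all of them false. The set $L$ depends only on the graph, so it is independent of the signals. By Jensen's inequality,
$$\mathbb P[c_n=0]\ge\mathbb E\big[(1-\alpha)^{|L|}\big]\ge(1-\alpha)^{\mathbb E|L|} .$$
Let $T$ be the time of the second success in a sequence of independent trials with success probability $p$. Then
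$$\mathbb E|L|=\sum_{j=0}^{n-1}\mathbb P[\mathrm{Bin}(j,p)\le1]\le\sum_{j\ge0}\mathbb P[T>j]=\mathbb E[T]=\frac2p .$$
Thus $\mathbb P[c_n=0]\ge(1-\alpha)^{2/p}$ for every $n$. For constant $p$, this probability is nonincreasing in $n$, so its limit exists and satisfies the same bound. □

## A A Remark on Rates

The short proof loses nothing quantitatively. Hoeffding's inequality [8] states that $\mathbb P[\mathrm{Bin}(j,q)\le(q-t)j]\le\mathrm e^{-2t^2j}$ for $t>0$. In the proof of Lemma 2 we have $S_j\sim\mathrm{Bin}(j,\beta+\varepsilon)$, so
$$\tau(p)\le\sum_{j\ge\varepsilon/p}\mathrm e^{-2\varepsilon^2j}=\mathcal O\big(\mathrm e^{-2\varepsilon^3/p}\big) .$$
Inequality (3) holds for all $n$ and all $0<p\le1$, and it becomes
$$\mathbb E[n-c_n]=\mathcal O\big(p^{-1}+n\,\mathrm e^{-2\varepsilon^3/p}\big) . \tag{4}$$

If $\omega/n\le p\le1/\omega$ with $\omega\to\infty$, the right-hand side of (4) is $\mathcal O(n/\omega)$. With high probability there are then at most $\omega^{-1/2}n$ errors, compared with the bound $\omega^{-1/20}n$ in the proof in [3]. For $p=2\varepsilon^3/\ln n$, the right-hand side of (4) is $\mathcal O(\log n)$, which matches the upper bound in [4, Theorem 4.1].
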